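# LOCAL CONVERGENCE WITHOUT STABILIZATION: THE CLASSICAL PRIMAL-DUAL METHOD ON DEGENERATE NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vicente and Wright obtained quadratic local convergence on degenerate nonlinear programs by bounding diagonal entries of the primal-dual matrix from below and letting the iterates leave the positive orthant. We ask what happens when both devices are removed and no centrality condition replaces them. Let $\mu$ be the KKT residual, and consider a strictly complementary KKT point that has a noncritical multiplier and satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ). We prove that the classical method, with centering parameter $\mathcal O(\mu^2)$ and fraction-to-the-boundary parameter $1-\Theta(\mu)$, converges R-quadratically and with Q-order at least two from a set of interior starting points that has density one at this point. The reason is that a potential function of Tanabe-Todd-Ye type converges Q-quadratically, although the residual need not. Without MFCQ, the method with zero centering can jam from every interior starting point. A different fraction-to-the-boundary parameter restores R-quadratic convergence from a set of density one, provided that the equality constraint gradients are independent.

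**Key words.** Nonlinear Programming, Degeneracy, Interior-Point Methods, Potential Functions.

**AMS subject classifications.** 90C30, 90C51

## 1. Introduction

Our subject is the problem

$$\min f(x),\quad\text{subject to } g(x)=0,\ x\ge0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Put $w=(x,\lambda,z)$ and $\ell(w)=f(x)+g(x)^T\lambda-x^Tz$. The Karush-Kuhn-Tucker (KKT) points are the zeros of the residual

$$\mu(w)=\big\|\big(\nabla_x\ell(w),\,g(x),\,\min(x,z)\big)\big\|.$$

We call $w$ *interior* if $(x,z)>0$. The classical primal-dual method computes a Newton direction for the perturbed KKT equations and moves at most a fraction $\tau$ of the way to the boundary of the orthant. Under the standard conditions, which include linear independence of the active constraint gradients (LICQ), it converges quadratically when the centering parameter is $\mathcal O(\mu^2)$ and $1-\tau=\mathcal O(\mu)$. See El-Bakry et al. [1] and Yamashita and Yabe [12].

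When only MFCQ holds, the Newton matrix can be singular at the solution, and the analyses known to us all add something to the method. Ralph and Wright [5] keep the iterates in a neighborhood of the central path, and Wright [11] extends their step estimate to nonconvex problems under the same centrality conditions. Yamashita and Yabe [13], according to their abstract, obtain quadratic convergence by controlling the barrier parameter and adding a line search. Vicente and Wright [9] dispense with centrality. They replace the entries $x_i$ and $z_i$ of the matrix by $\max(\mu_{\min},x_i)$ and $\max(\mu_{\min},z_i)$, where $\mu_{\min}=\Theta(\mu)$, and they accept unit steps that leave the orthant.

What does the method of [9] do if $\mu_{\min}=0$ and the iterates must remain interior? The obvious estimates are inconclusive. They allow the ratio $\mu/\min_ix_i$, which governs the size of the multiplier step, to be squared at every iteration. This is the same rate at which one hopes to reduce $\mu$, and the accumulated loss is enough to destroy convergence. We show that this really happens without MFCQ, and that MFCQ prevents it.

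Our main result, Theorem 4.5, concerns a strictly complementary KKT point with a noncritical multiplier at which MFCQ holds. It allows any centering parameter of size $\mathcal O(\mu^2)$ and requires $1-\tau=\Theta(\mu)$. We exhibit a function $\psi\ge\mu$ for which the classical iterates satisfy

$$\psi(w^{k+1})\le C\,\psi(w^k)^2,$$

provided that $w^0$ is near the point and $\psi(w^0)$ is small. The starting points that qualify have density one. When the centering parameter is zero and $N$ is the set of active bounds, the function is

$$\psi=\mu^{|N|+1}\Big/\prod_{i\in N}x_i .$$

We also obtain $\mu_{k+1}\le\mu_k^2\exp\big(C'(\log 1/\mu_k)^\gamma\big)$ for an explicit $\gamma<1$.

The function $\psi$ has the form of the multiplicative barrier of Iri and Imai [3] and of the exponentiated potential of Tanabe [6] and Todd and Ye [7]. Tütüncü [8] obtained quadratic convergence on degenerate linear programs from a method designed to minimize that potential. Here the algorithm makes no use of $\psi$. Our step estimate uses the splitting of the multiplier step found in [9, 11]. The new ingredient is a sign argument: under MFCQ, a long multiplier step always leaves one of the small variables well clear of its bound.

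Section 2 lists the assumptions, and Section 3 describes the method and the potential. Section 4 contains the convergence theory, including a choice of $\tau$ that needs only independent equality constraint gradients in place of MFCQ. Section 5 shows that the residual need not converge Q-quadratically and that MFCQ cannot be omitted from the main theorem. Section 6 discusses what remains open.

## 2. Assumptions and Notation

Fix a KKT point $w^*=(x^*,\lambda^*,z^*)$, and let $\mathcal S$ be the set of KKT points with primal part $x^*$. Let $N=\{i:x_i^*=0\}$, which we assume nonempty, and let $B$ be its complement. Write $\nu=|N|$, and let $I_B$ and $I_N$ be the corresponding column submatrices of the identity. We set

$$G(x)=(g(x),-x_N),\qquad y=(\lambda,z_N),\qquad A=\nabla G(x^*)^T,\qquad H=\nabla^2_{xx}\ell(w^*),$$

so that $\nabla_x\ell(w)=\nabla f(x)+\nabla G(x)y-I_Bz_B$. Let $P$ be the orthogonal projector onto $\ker A$. Our assumptions are as follows.

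**A.1** The functions $f$ and $g$ have Lipschitz continuous second derivatives near $x^*$.

**A.2** Strict complementarity holds at $w^*$, that is, $z_N^*>0$.

**A.3** The multiplier is noncritical: $Ad=0$ and $PHd=0$ imply $d=0$.

**A.4** The matrix $\nabla g(x^*)$ has full column rank.

**A.5** There is a vector $\bar d$ with $\nabla g(x^*)^T\bar d=0$ and $\bar d_N>0$.

Together, A.4 and A.5 form MFCQ, which reduces to LICQ if $\nu=1$. Assumption A.3 is implied by the second-order sufficient condition at $w^*$, whereas [9] assumes that condition at every multiplier. By A.3,

$$\|d\|=\mathcal O\big(\|Ad\|+\|PHd\|\big)\quad\text{for all } d\in\mathbb R^n. \tag{2.1}$$

Unless stated otherwise, the constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$, and the generic constant $C$, depend only on the problem, on $w^*$, and on the parameter $\kappa$ of Section 3. The vector of ones is $e$.

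Near $w^*$, Assumption A.2 gives $\min(x_i,z_i)=x_i$ for $i\in N$ and $\min(x_i,z_i)=z_i$ for $i\in B$. Interior points near $w^*$ therefore satisfy

$$x_i\le\mu,\ \ z_i=\Theta(1)\quad(i\in N),\qquad z_i\le\mu,\ \ x_i=\Theta(1)\quad(i\in B). \tag{2.2}$$

The following error bound is known [2, 4], and we include its short proof.

**LEMMA 2.1.** *Under A.1–A.3, we have $\|x-x^*\|=\mathcal O(\mu(w))$ for $w$ near $w^*$.*

*Proof.* Put $d=x-x^*$. Taylor expansion gives $G(x)=Ad+\mathcal O(\|d\|^2)$ and

$$\nabla_x\ell(w)=Hd+A^T(y-y^*)-I_Bz_B+\mathcal O(\|d\|\,\|w-w^*\|).$$

Since $PA^T=0$, (2.1) yields $\|d\|=\mathcal O(\mu+\|d\|\,\|w-w^*\|)$. The last term can be absorbed into the left side. □

## 3. The Classical Primal-Dual Method

With $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$, the direction $\Delta w$ solves

$$\begin{bmatrix}\nabla^2_{xx}\ell(w)&\nabla g(x)&-I\\ \nabla g(x)^T&0&0\\ Z&0&X\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta\lambda\\ \Delta z\end{bmatrix}=-\begin{bmatrix}\nabla_x\ell(w)\\ g(x)\\ XZe-\mu_ce\end{bmatrix}. \tag{3.1}$$

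**ALGORITHM 3.1 (Classical Primal-Dual Method).** Starting from an interior point, repeat the following steps.

1. Choose $\mu_c\ge0$ and $\tau\in(0,1)$, and solve (3.1).
2. Set $\hat\alpha=\sup\{\alpha\ge0:(x,z)+\alpha(\Delta x,\Delta z)\ge0\}$.
3. Choose $\alpha$ with $\tau\min(1,\hat\alpha)\le\alpha\le\min(1,\tau\hat\alpha)$.
4. Replace $w$ by $w^+=w+\alpha\Delta w$.

The two endpoints in Step 3 are the two usual forms of the fraction-to-the-boundary rule. With $\theta=1-\tau$, every allowed step satisfies

$$(x^+,z^+)\ge\theta\,(x,z). \tag{3.2}$$

We consider the following conditions on the parameters, where $\kappa\ge1$ is fixed:

$$0\le\mu_c\le\kappa\mu^2, \tag{3.3}$$

$$\mu/\kappa\le\theta\le\kappa\mu. \tag{3.4}$$

Two functions of an interior point appear in the analysis. The first is

$$D(w)=\mu^2\big/\min_ix_i .$$

Near $w^*$ the minimum is attained in $N$, and $D\ge\mu$.

The second is the potential. Put $a_i=\log(\mu/x_i)$ for $i\in N$, and let $a_{[1]}\ge\dots\ge a_{[\nu]}$ be these numbers in decreasing order. They are nonnegative near $w^*$ by (2.2). Define

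$$\Phi=\sum_{l=1}^\nu\omega_la_{[l]},\qquad \psi=\mu\exp(\Phi),\qquad q=\sum_{l=1}^\nu\omega_l. \tag{3.5}$$

In general we use the weights $\omega_l=2^{\nu-l}$, so that $q=2^\nu-1$. If $\mu_c=0$ at every iteration, we may instead use $\omega_l=1$, so that $q=\nu$ and $\psi$ is the function displayed in the introduction. In both cases, interior points near $w^*$ satisfy

$$\mu\le D\le\psi\le\mu^{q+1}\big/(\min_ix_i)^q. \tag{3.6}$$

In particular, $\psi=\Theta(\mu)$ at points that satisfy a centrality condition $x_iz_i\ge c\mu$.

## 4. Convergence of the Classical Method

We call an interior point *admissible* if $\|w-w^*\|\le\epsilon_1$ and $D(w)\le\epsilon_1$, where $\epsilon_1>0$ is small enough for the estimates below. Lemmas 4.1 and 4.2 bound the direction and the new residual without using A.5. Lemma 4.3 contains the sign argument, and Lemma 4.4 converts it into a statement about $\psi$.

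Let $L$ be the set of $\zeta\in\mathbb R^\nu$ such that $(\pi,\zeta)\in\ker A^T$ for some $\pi\in\mathbb R^m$, that is,

$$\nabla g(x^*)\pi=I_N\zeta. \tag{4.1}$$

**LEMMA 4.1.** *Assume A.1–A.4 and (3.3). At every admissible point the matrix in (3.1) is nonsingular, and $\delta=\mu+\|\Delta w\|$ satisfies*

$$\delta=\mathcal O(D),\qquad\|\Delta x\|=\mathcal O(\mu). \tag{4.2}$$

*Moreover, there is a $\zeta\in L$ such that*

$$\Delta z_N=\zeta+\mathcal O(\mu),\qquad\delta=\mathcal O(\mu+\|\zeta\|),\qquad\sum_{i\in N}x_i\zeta_i^2=\mathcal O(\mu^2\delta). \tag{4.3}$$

*Proof.* To treat nonsingularity at the same time, let $\chi\in\{0,1\}$, and let $\Delta w$ be any solution of (3.1) with its right-hand side multiplied by $\chi$. Put

$$p=\Delta x+\chi(x-x^*),\qquad\delta=\chi\mu+\|\Delta w\|,\qquad\hat\delta=\chi+\delta.$$

We use (2.2) and Lemma 2.1 throughout.

*(A) The three block rows.* The last block row gives $\Delta z_B=\mathcal O(\mu\hat\delta)$ and

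$$z_ip_i=\chi\mu_c-x_i\Delta z_i\quad(i\in N), \tag{4.4}$$

so that $p_N=\mathcal O(\mu\delta)$. The second row gives

$$\nabla g(x)^Tp=-\chi\big[g(x)+\nabla g(x)^T(x^*-x)\big]=\mathcal O(\chi\mu^2),$$

and therefore

$$\nabla g(x^*)^Tp=\mathcal O(\chi\mu^2+\mu\|p\|). \tag{4.5}$$

The first row gives

$$\nabla^2_{xx}\ell(w)\,p+A^T\Delta y=\mathcal O(\mu\hat\delta). \tag{4.6}$$

*(B) The well-conditioned components.* Multiply (4.6) by $P$ and apply (2.1). We obtain $\|p\|=\mathcal O(\mu\hat\delta+\epsilon_1\|p\|)$, and hence $\|p\|=\mathcal O(\mu\hat\delta)$. It follows that $\Delta x=\mathcal O(\mu\hat\delta)$ and, from (4.6), that $A^T\Delta y=\mathcal O(\mu\hat\delta)$.

Let $(\pi,\zeta)$ be the orthogonal projection of $\Delta y$ onto $\ker A^T$. Then $\|\zeta\|\le\delta$, and $\|\pi\|=\mathcal O(\|\zeta\|)$ by (4.1) and A.4. Thus

$$\Delta y=(\pi,\zeta)+\mathcal O(\mu\hat\delta),\qquad\delta=\mathcal O(\mu\hat\delta+\|\zeta\|). \tag{4.7}$$

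*(C) The component in $\ker A^T$.* By (4.1) and (4.5),

$$\zeta^Tp_N=\pi^T\nabla g(x^*)^Tp=\mathcal O(\mu^2\hat\delta\|\zeta\|).$$

By (4.4) and (4.7),

$$\zeta^Tp_N=-\sum_{i\in N}\frac{x_i}{z_i}\zeta_i^2+\mathcal O(\mu^2\hat\delta\|\zeta\|).$$

Comparing the two expressions gives

$$\sum_{i\in N}x_i\zeta_i^2=\mathcal O(\mu^2\hat\delta\|\zeta\|), \tag{4.8}$$

so $\|\zeta\|=\mathcal O(D\hat\delta)$.

*(D) Conclusion.* Since $\mu\le D$, (4.7) now gives $\delta\le CD(\chi+\delta)$. If $C\epsilon_1\le1/2$, then $\delta\le2CD\chi\le\chi$. The case $\chi=0$ proves nonsingularity. In the case $\chi=1$ we have $\hat\delta\le2$, and the estimates above become (4.2) and (4.3). □

**LEMMA 4.2.** *Assume A.1–A.4 and (3.3). At every admissible point and for every $\theta\in(0,1)$,*

$$1-\alpha=\mathcal O(\theta+\delta),\qquad\mu(w^+)=\mathcal O\big(\mu(\theta+\delta)\big).$$

*Proof.* The last block row of (3.1) implies $\Delta x_i/x_i+\Delta z_i/z_i\ge-1$. One of the two ratios is $\mathcal O(\delta)$, namely the first if $i\in B$ and the second if $i\in N$. Hence both are at least $-1-C\delta$. It follows that $\alpha\ge\tau/(1+C\delta)$, which proves the first claim.

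For the second claim, Taylor expansion, (3.1), and (4.2) give

$$\nabla_x\ell(w^+)=(1-\alpha)\nabla_x\ell(w)+\mathcal O(\|\Delta x\|\,\|\Delta w\|),\qquad g(x^+)=(1-\alpha)g(x)+\mathcal O(\mu^2),$$

$$x_N^+=(1-\alpha)x_N+\mathcal O(\mu\delta),\qquad z_B^+=(1-\alpha)z_B+\mathcal O(\mu^2).$$

All four quantities are $\mathcal O(\mu(\theta+\delta))$, and their joint norm bounds $\mu(w^+)$. □

Under (3.4) the residual is thus multiplied by $\mathcal O(\delta)$. By (3.2), however, a variable $x_i$ might be multiplied by a factor as small as $\mu/\kappa$, which can be far below $\delta$. The next lemma shows that at least one small variable escapes this loss.

**LEMMA 4.3.** *Assume A.1–A.5, (3.3), and (3.4). At every admissible point there is a $j\in N$ such that*

$$x_j=\mathcal O(\mu^2/\delta),\qquad\delta x_j=\mathcal O(x_j^+). \tag{4.9}$$

*If $\mu_c=0$, then in addition*

$$\delta x_i^2=\mathcal O(\mu x_i^+)\quad\text{for all } i\in N. \tag{4.10}$$

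*Proof.* Let $\zeta$ be as in Lemma 4.1. By (4.1) and A.5, we have $\zeta^T\bar d_N=0$. Since $\bar d_N>0$, there is a constant $c>0$ such that

$$\max_i\zeta_i\ge c\|\zeta\|,\qquad\min_i\zeta_i\le-c\|\zeta\|.$$

Put $u_i=\Delta z_i/z_i$ for $i\in N$. By (4.3), there are constants $c_0,C_0>0$ such that the following hold whenever $\delta\ge C_0\mu$:

(i) there are $j,j'\in N$ with $u_j\le-2c_0\delta$ and $u_{j'}\ge2c_0\delta$;

(ii) if $|u_i|\ge c_0\delta$, then $\delta=\mathcal O(|\zeta_i|)$, and hence $x_i=\mathcal O(\mu^2/\delta)$ by the last estimate in (4.3).

If $\delta<C_0\mu$, then (4.9) and (4.10) hold for every index in $N$, because $x_i\le\mu$ and $x_i^+\ge\mu x_i/\kappa$.

Suppose now that $\delta\ge C_0\mu$. By Lemma 4.2 we may assume $\alpha\ge1/2$. The last block row of (3.1) gives

$$x_i^+=x_i(1-\alpha-\alpha u_i)+\alpha\mu_c/z_i\quad(i\in N). \tag{4.11}$$

For the index $j$ in (i), this yields $x_j^+\ge c_0\delta x_j$, and (ii) completes the proof of (4.9).

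Finally, let $\mu_c=0$. Since $x_{j'}^+>0$, (4.11) forces $1-\alpha\ge2\alpha c_0\delta$. If $u_i\le c_0\delta$, then

$$x_i^+\ge\alpha c_0\delta x_i\ge c_0\delta x_i^2/(2\mu).$$

If $u_i>c_0\delta$, then (ii) and (3.2) give $\delta x_i^2=\mathcal O(\mu^2x_i)=\mathcal O(\mu x_i^+)$. □

**LEMMA 4.4.** *Assume A.1–A.5, (3.3), and (3.4). At every admissible point,*

$$\psi(w^+)\le C\psi(w)^2,\qquad\Phi(w^+)\le(2-1/q)\,\Phi(w)+C.$$

*Proof.* Put $r=\log(\delta/\mu)\ge0$. Lemma 4.2 gives

$$\log\mu^+\le2\log\mu+r+C. \tag{4.12}$$

Combining this bound with (3.2) and (4.9), we obtain

$$a_i^+\le a_i+r+C\quad(i\in N),\qquad a_j^+\le a_j+C,\qquad r\le a_j+C. \tag{4.13}$$

We claim that

$$\Phi^++r\le2\Phi+C. \tag{4.14}$$

Suppose first that $\mu_c=0$ and $\omega_l=1$. Then (4.10) and (4.12) give $a_i^+\le2a_i+C$ for all $i$, while (4.13) gives $a_j^++r\le2a_j+C$. Summing the first inequality over $i\ne j$ and adding the second proves (4.14).

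Now let $\omega_l=2^{\nu-l}$. Note that $\Phi$ is the maximum of $\sum_i\omega_i'a_i$ over all assignments $(\omega'_i)_{i\in N}$ of the weights to the indices. Choose an assignment that attains $\Phi^+$. By (4.13),

$$\Phi^++r\le\sum_{i\in N}\omega_i'a_i+(q+1-\omega_j')\,r+C\le\sum_{i\ne j}\omega_i'a_i+(q+1)\,a_j+C.$$

Here $q+1=2\omega_1$, and the $l$th largest of the numbers $\omega_i'$, $i\ne j$, is at most $\omega_l=2\omega_{l+1}$. Since $a\ge0$, the right side is at most $2\Phi+C$. This proves (4.14).

Adding (4.12) and (4.14) gives $\log\psi^+\le2\log\psi+C$, which is the first assertion.

For either choice of weights we have $\omega_j'\ge1$, so (4.13) also gives $\Phi^+\le\Phi+(q-1)r+C$. Adding $q-1$ times (4.14) eliminates $r$ and leaves $q\Phi^+\le(2q-1)\Phi+C$. □

The main result follows from these lemmas. A subscript $k$ denotes evaluation at the iterate $w^k$.

**THEOREM 4.5.** *Assume A.1–A.5 and $\nu\ge2$, and let the parameters of Algorithm 3.1 satisfy (3.3) and (3.4). There are constants $\epsilon>0$ and $C$ such that the following hold for every interior $w^0$ with*

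$$\|w^0-w^*\|\le\epsilon,\qquad\psi(w^0)\le\epsilon. \tag{4.15}$$

*(a) The algorithm is well defined, its iterates converge to a strictly complementary point $w^\infty\in\mathcal S$, and*

$$\psi_{k+1}\le C\psi_k^2\le\psi_k/2,\qquad\|w^k-w^\infty\|\le C\psi_k .$$

*In particular, the convergence is R-quadratic.*

*(b) Let $\gamma=\log_2(2-1/q)<1$, and let $E_k$ denote either $\mu_k$ or $\|w^k-w^\infty\|$. There is a constant $C'$, depending also on $w^0$, such that*

$$E_{k+1}\le E_k^2\exp\big(C'(\log1/E_k)^\gamma\big)\quad\text{for all }k.$$

*In particular, both sequences converge with Q-order at least two.*

*Moreover, among the interior points within distance $\rho$ of $w^*$, the fraction by volume that violates (4.15) is $\mathcal O(\rho^{1/q})$ as $\rho\to0$.*

*Proof.* At an admissible iterate, Lemmas 4.1 and 4.4 and (3.6) give

$$\|w^{k+1}-w^k\|\le C_1\psi_k,\qquad\psi_{k+1}\le C_1\psi_k^2$$

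for some $C_1\ge1$. Put $C=2C_1$, and choose $\epsilon$ so that $C\epsilon\le\exp(-1)$ and $(1+C)\epsilon\le\epsilon_1$. By induction,

$$D_k\le\psi_k\le2^{-k}\epsilon,\qquad\|w^k-w^*\|\le(1+C)\epsilon,$$

so every iterate is admissible. The steps are summable, and the limit satisfies $\|w^k-w^\infty\|\le C\psi_k$. Since $\mu_k\to0$, Lemma 2.1 shows that $w^\infty\in\mathcal S$. The limit is strictly complementary because it is close to $w^*$. This proves (a).

For (b), note that $E_k\le C\psi_k\le(C\psi_0)^{2^k}\le\exp(-2^k)$. Also $\mu_k=\mathcal O(E_k)$, since $\mu$ is locally Lipschitz and vanishes at $w^\infty$. Hence

$$E_{k+1}=\mathcal O(\psi_k^2)=\mathcal O\big(E_k^2\exp(2\Phi_k)\big).$$

Since $q\ge2$, we have $2-1/q>1$, and Lemma 4.4 gives, for a constant $C_2$,

$$\Phi_k\le(\Phi_0+C_2)(2-1/q)^k=(\Phi_0+C_2)(2^k)^\gamma\le(\Phi_0+C_2)(\log1/E_k)^\gamma .$$

This proves (b).

Finally, $\mu=\mathcal O(\rho)$ within distance $\rho$ of $w^*$. By (3.6), an interior point there with $\psi>\epsilon$ has $x_i=\mathcal O(\rho^{1+1/q})$ for some $i\in N$. Such points occupy volume $\mathcal O(\rho^{2n+m+1/q})$, while the interior points occupy volume $\Theta(\rho^{2n+m})$. □

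If we are free to change $\tau$, then A.5 becomes unnecessary and the set of starting points grows. The rule below is computable without knowledge of $N$.

**THEOREM 4.6.** *Assume A.1–A.4 and (3.3), and choose $1-\tau=D(w)$ at every iteration. There are $\epsilon>0$ and $C$ such that, from every interior $w^0$ with $\|w^0-w^*\|\le\epsilon$ and $D(w^0)\le\epsilon$, Algorithm 3.1 is well defined and converges to a strictly complementary $w^\infty\in\mathcal S$, with*

$$D_{k+1}\le CD_k^2\le D_k/2,\qquad\|w^k-w^\infty\|\le CD_k .$$

*Proof.* At an admissible point, Lemmas 4.1 and 4.2 give $\delta=\mathcal O(D)$ and $\mu^+=\mathcal O(\mu D)$. By (3.2), $\min_ix_i^+\ge D\min_ix_i$. Hence $D^+=\mathcal O(D^2)$, and the proof of Theorem 4.5(a) applies with $D$ in place of $\psi$. □

Since $D\le\psi$, these starting points also have density one at $w^*$.

## 5. Two Examples

The stabilized method of [9] satisfies $\mu_{k+1}=\mathcal O(\mu_k^2)$. Our first example shows that the classical method need not, and that no power of $\log1/\mu_k$ can replace the extra factor in Theorem 4.5(b). For $\eta\in(0,1/5)$ and with $t=x_3-1$, consider

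$$\min\ x_1+\tfrac\eta2t^2,\quad\text{subject to } x_2-x_1+t^2=0,\ x\ge0. \tag{5.1}$$

This is a convex program in slack form, with the redundant constraint $x_1\ge0$ added to $x_1\ge t^2$. Its solution is $x^*=(0,0,1)$, with multipliers $z=(1-\lambda,\lambda,0)$ for $\lambda\in[0,1]$. MFCQ holds with $\bar d=(1,1,0)$. The second-order sufficient condition holds at every multiplier, because the reduced Hessian is $h=\eta+2\lambda>0$. We take $\lambda^*=\eta$.

**PROPOSITION 5.1.** *For every $b>0$ there are $\eta$ and $M$ with the following property. Apply Algorithm 3.1 to (5.1) with $\mu_c=M\mu^2$ and $\tau=1-\mu$. There is an open set of starting points satisfying (4.15), with $w^*$ in its closure, from each of which*

$$\mu_{k+1}\ge c\,\mu_k^2\,(\log1/\mu_k)^b\quad\text{for all }k,$$

*where $c>0$ depends on the starting point.*

*Proof.* Choose $\eta$ so that $\Gamma=(1-2\eta)/(3\eta)>2^b$. In this proof, the constants in $\mathcal O(\cdot)$ depend only on $\eta$. Let $\epsilon_0$ be small, let $M=\epsilon_0^{-2}$, and put $\sigma=|t|/x_1$. Consider interior points with

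$$|x_2/x_1-1|<\epsilon_0,\qquad\sigma>1/\epsilon_0, \tag{5.2}$$

at which $\|w-w^*\|$ and $D$ are sufficiently small in terms of $\epsilon_0$.

We have $\nabla_x\ell=(1-\lambda-z_1,\ \lambda-z_2,\ ht-z_3)$, so $t=\mathcal O(\mu)$. Write $\bar w=w+\Delta w$. System (3.1) gives

$$h\bar t=\bar z_3-2t\Delta\lambda,\qquad x_3\bar z_3=\mu_c-z_3\Delta t,\qquad\bar x_2-\bar x_1=t^2-2t\bar t, \tag{5.3}$$

$$z_1\bar x_1=\mu_c+x_1\Delta\lambda+\mathcal O(\mu^2),\qquad z_2\bar x_2=\mu_c-x_2\Delta\lambda+\mathcal O(\mu^2). \tag{5.4}$$

By Lemma 4.1, the first two equations in (5.3) bound $|\bar t|$ by $\mu D$ times a constant that depends on $M$. We may therefore assume $|\bar t|\le\mu$. Then $\Delta t=\mathcal O(\mu)$, and (5.3) gives

$$0<\bar z_3\le2\mu_c,\qquad\bar x_2=\bar x_1+\mathcal O(\mu^2).$$

Now eliminate $\Delta\lambda$ from (5.4), using (5.2) and $\mu^2=\epsilon_0^2\mu_c$. We obtain successively

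$$\bar x_1=(2+\mathcal O(\epsilon_0))\mu_c,\qquad x_1\Delta\lambda=(1-2\eta+\mathcal O(\epsilon_0))\mu_c,\qquad|\bar t|=(2\Gamma+\mathcal O(\epsilon_0))\sigma\mu_c .$$

The point $\bar w$ is interior, so $1-\alpha\le\mu$. Hence $x_i^+=\bar x_i+\mathcal O(\mu^2)$ for $i=1,2$. Since $\mu|t|\le\sigma\mu^2$, we also have $|t^+|=(2\Gamma+\mathcal O(\epsilon_0))\sigma\mu_c$. Therefore

$$x_2^+/x_1^+=1+\mathcal O(\epsilon_0^2),\qquad\sigma^+=(\Gamma+\mathcal O(\epsilon_0))\sigma .$$

For small $\epsilon_0$, then, (5.2) is preserved, $\sigma^+\ge2^b\sigma$, and $x_1^+\ge\mu^2$.

Take any interior $w^0$ that satisfies (5.2) and has $\|w^0-w^*\|$ and $\psi_0$ sufficiently small. These points form an open set with $w^*$ in its closure. By Theorem 4.5(a), the argument above applies at every iterate, so

$$\mu_{k+1}\ge c'|t_{k+1}|=c'\sigma_{k+1}x_1^{k+1}\ge c'\,2^{bk}\mu_k^2$$

for some $c'>0$. Finally, $\mu_{k+1}\ge x_1^{k+1}\ge\mu_k^2$ implies $\log1/\mu_k\le2^k\log1/\mu_0$. □

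Problem (5.1) also shows that proximity to $w^*$ alone does not keep the iterates near $w^*$. Take $\mu_c=0$, fix a small $t\ne0$, and set $(\lambda,z_1,z_2)=(\eta,1-\eta,\eta)$. As $x_1,x_2,z_3\to0$, the Newton equations give $\bar t\to t/2$ and $\Delta\lambda\to-3\eta/4$, while $\hat\alpha$ stays bounded away from zero. The first step thus moves the multiplier by an amount that does not shrink with $t$.

Our second example is

$$\min\ x_1+x_2,\quad\text{subject to } x_1-x_2^2=0,\ x_2=0,\ x\ge0. \tag{5.5}$$

At $x^*=0$, $\lambda^*=0$, $z^*=(1,1)$, it satisfies A.1–A.4 but not A.5. The obstruction is the conflict between linearized equations and positivity that Wächter and Biegler [10] identified as a cause of global failure. Here it occurs arbitrarily close to the solution.

**PROPOSITION 5.2.** *Consider problem (5.5).*

*(a) Suppose that $x^{k+1}=x^k+\alpha_k\Delta x^k$, with $x^k>0$, $\alpha_k\in(0,1]$, and $g(x^k)+\nabla g(x^k)^T\Delta x^k=0$ for all $k$. Then $x^k$ does not converge Q-quadratically to $0$. If $x_1^0<(x_2^0)^2$, it does not converge to $0$ at all.*

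*(b) Apply Algorithm 3.1 with $\mu_c=0$ and $0<1-\tau\le\min(1/2,\kappa\mu)$. From every interior starting point, $x_2^k$ decreases to a positive limit.*

*Proof.* Write $x=(s,t)$, $u=s/t$, and $\beta=1-\alpha$. The linearized constraints force $\Delta t=-t$ and $\Delta s=-s-t^2$. Hence

$$t^+=\beta t,\qquad u-u^+=\frac{\alpha t}{\beta}=\frac{\alpha t^2}{t^+}\ \ge\ t-t^+. \tag{5.6}$$

*(A) Proof of (a).* By (5.6), $u_k-t_k$ is nonincreasing. If $t_k\to0$, its limit is nonnegative, so $s_k\ge t_k^2$ for all $k$. This proves the second claim.

Also by (5.6), $\|x^k\|=\Theta(t_k)$ and $\sum_k\alpha_kt_k^2/t_{k+1}\le u_0$. Q-quadratic convergence would give $\alpha_k\to1$ and would bound the terms of this series away from zero. This proves the first claim.

*(B) The recursion in (b).* The Newton matrix is nonsingular at every interior point, because $\nabla g$ is square and nonsingular. Put $d=t^2/s$ and $R=\nabla_x\ell$. From (3.1) we find

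$$\Delta z=(z_1d,0),\qquad\Delta\lambda_1=z_1d-R_1,\qquad\hat\alpha=1/(1+d).$$

Therefore

$$\alpha=\frac\tau{1+d},\qquad\beta=\frac{\theta+d}{1+d},\qquad s^+=\theta s,\qquad d^+=\frac{d\beta^2}\theta,\qquad z_1^+=z_1(1+\alpha d),$$

$$R_1^+=\beta R_1,\qquad R_2^+=\beta R_2+2\alpha^2t\,(z_1d-R_1).$$

Suppose, for a contradiction, that $t_k\to0$. From here on, constants may depend on the run. By part (A), $d_k\le1$ for all $k$, so

$$\alpha\ge1/4,\qquad d/2\le\beta\le3/4,\qquad d^+\ge d^3/(4\theta). \tag{5.7}$$

*(C) A bound on $\theta_k$.* By (5.6) and (5.7), the quantities $t$, $s$, and $R_1$ tend to zero geometrically. So does $z_1t$, because $(1+\alpha d)(1-\alpha)\le15/16$. The recursion for $R_2$ then shows that $R_2$, and hence $\mu$ and $\theta$, tend to zero geometrically.

Since $d^+\le1$, (5.7) gives $d_k\le(4\theta_k)^{1/3}$. Thus $\sum_kd_k<\infty$, and $z_1$ is bounded. The ratio $R_1/t$ is constant, and $\beta\ge d/2\ge t/(2u_0)$. It follows that

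$$R_2^+/t^+-R_2/t=2\alpha^2(z_1d-R_1)/\beta=\mathcal O(1).$$

Consequently $\theta_k\le\kappa\mu_k\le K(k+1)t_k$ for some constant $K$.

*(D) The contradiction.* Put $v_k=(k+1)u_k$. Then $d_k=(k+1)t_k/v_k$ and $\theta_k/d_k\le Kv_k$. By (5.6),

$$u_k-u_{k+1}\ge\frac{t_k}{4(\theta_k+d_k)}\ge\frac1{4(k+1)(K+1/v_k)} .$$

The left side is summable, so $\liminf v_k=0$. Choose $k_0$ with $4Kv_{k_0}\le1/2$.

Since $u^+=u\theta/\beta\le2u\theta/d$, we have $v_{k+1}\le4Kv_k^2$. Hence $4Kv_k\le2^{-2^{k-k_0}}$ for $k\ge k_0$. By (5.7),

$$d_{k+1}\ge d_k^2/(4Kv_k)\ge2^{2^{k-k_0}}d_k^2 .$$

Thus $2^{-k}\log_2d_k$ increases by at least $2^{-k_0-1}$ at each iteration $k\ge k_0$. This contradicts $d_k\le1$. □

Part (b) shows that A.5 cannot be dropped from Theorem 4.5. Part (a) shows that the condition $D(w^0)\le\epsilon$ in Theorem 4.6 is optimal up to the value of the constant. Indeed, the points with $x=(t^2/2,t)$, $z=z^*$, and $\nabla_x\ell=0$ tend to $w^*$ with $D\to4$, and no choice of step lengths converges from them.

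The stabilized method of [9] has no difficulty with (5.5) near $w^*$. Let $\tilde X$ be its modified diagonal matrix, whose entries are at least $\mu_{\min}$. The last block row of its step equations reads $\tilde X\Delta z=\mu_ce+(z_1t^2,0)$. The step is therefore $\mathcal O(\mu)$, and the unit step has residual $\mathcal O(\mu^2)$ and is accepted.

## 6. Discussion

Under the assumptions of Theorem 4.5, stabilization buys two things. It gives the estimate $\mu_{k+1}=\mathcal O(\mu_k^2)$, and it covers the thin set of starting points at which some active variable is much smaller than the residual. From the remaining points, the fraction-to-the-boundary rule with $1-\tau=\Theta(\mu)$ already gives convergence of order two. Without A.5, stabilization can decide whether the method converges at all.

These statements are local and concern exact arithmetic. The failure in Proposition 5.2(b) may occur only after the residual has become extremely small. The density estimate in Theorem 4.5 is weak when $q$ is large, so the rule of Theorem 4.6 is the safer choice when many bounds are active.

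Two questions remain open. The first is the true worst-case growth of $\mu_{k+1}/\mu_k^2$, which we have placed between arbitrary powers of $\log1/\mu_k$ and the bound in Theorem 4.5(b). The second is how far the lower bound $1-\tau\ge\mu/\kappa$ can be relaxed. It is not needed in [9] or under LICQ, but our proof relies on it.
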